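\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wi}{\mathfrak d}
\newcommand{\risk}{\mathcal E}
\newcommand{\fresh}{\mathcal F}
\newcommand{\JJ}{\mathbf J}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
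\newtheorem{definition}[theorem]{Definition}

\title{Non-convergence of gradient descent in the training of\\ arbitrarily wide artificial neural networks\\ with Lipschitz continuous activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomly initialized gradient descent (GD) drives the training error of a sufficiently wide shallow artificial neural network to zero if an associated Gram matrix is positive definite and the activation function is smooth or piecewise affine. In this article we show that this theorem does not extend to Lipschitz continuous activations, and that it can fail for all training problems at once. We construct one non-decreasing $1$-Lipschitz activation, whose slope differs from that of the rectified linear unit only on a set of arbitrarily small density, with the following property. For every data set with distinct non-zero inputs and non-constant labels the Gram matrix is positive definite, and yet, for every width and every learning rate, GD with fixed output weights almost surely freezes the hidden layer after finitely many steps and keeps the error bounded away from zero. We also determine how far piecewise affinity can be relaxed. The finite set of kinks can be replaced by a given closed set if and only if that set has measure zero, and for $L$ kinks the width needed in the worst case has exact order $L^2$.
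\end{abstract}

\begin{center}
overparameterization, lower bounds, Gram matrix, dead neurons, equidistribution
\end{center}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) are routinely trained by gradient descent (GD) although their activation functions have kinks. A common justification is that a Lipschitz continuous function is differentiable almost everywhere, so that a randomly initialized algorithm should never notice the exceptional points. It is natural to ask whether Lipschitz continuity is also all that the convergence theory needs.

For overparameterized ANNs this theory rests on the positive definiteness of the Gram matrix of the neural tangent kernel (cf.\ Jacot et al.~\cite{JGH}). Convergence to zero training error has been proved for the rectified linear unit (ReLU) (cf., e.g., \cite{DZPS,MOSW,OS}), for smooth activations (cf., e.g., \cite{DLLWZ,OS}), and for activations with a jump in one of their derivatives (cf.\ Panigrahi et al.~\cite{PSG}). Jentzen \& Kr\"oger \cite{JK} cover every continuous piecewise affine activation with finitely many kinks. Their bound on the width grows with the number of kinks, even if the Lipschitz constant and the smallest eigenvalue of the Gram matrix stay fixed.

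In the negative direction, wide ReLU networks can fail on particular data sets when the inputs are collinear and the biases start at zero (cf.\ Holzm\"uller \& Steinwart \cite{HS}) or when the initialization is small (cf.\ Boursier \& Flammarion \cite{BF}). In the first case the Gram matrix is singular, and in the second case the network is outside the kernel regime. In non-smooth optimization there are Lipschitz functions on which the subgradient method behaves pathologically for suitably chosen starting points and subgradients (cf.\ Daniilidis \& Drusvyatskiy \cite{DD} and R\'ios-Zertuche \cite{RZ}).

In this work we keep the architecture, the initialization, and the algorithm of \cite{JK}, and we vary only the activation. Let $d,D,m,\wi\in\N$ be the input dimension, the output dimension, the number of data, and the width. Let $x_1,\dots,x_m\in\R^d\setminus\{0\}$ be pairwise distinct, let $y_1,\dots,y_m\in\R^D$, let $\gamma\in(0,\infty)$ be the learning rate, and put $z_i=(x_i,1)$ and $h=2\gamma/m$. Let $w_1,\dots,w_\wi\in\R^d$ and $a_1,\dots,a_\wi\in\R^D$ have independent centered normal entries, of variance $2/d$ and $2/\wi$ respectively (cf.\ He et al.~\cite{He}). Given an activation $\sigma$ and a version $g$ of its derivative, the hidden parameters and the output bias start at $\theta_k(0)=(w_k,0)$ and $c(0)=0$. The pre-activations and the residuals at step $n\in\N_0$ are
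\begin{equation}\label{eq:ur}
u_{k,i}(n)=\ip{\theta_k(n)}{z_i},\qquad r_i(n)=c(n)+\sum_{k=1}^{\wi}a_k\,\sigma(u_{k,i}(n))-y_i,
\end{equation}
and, with $b_{k,j}(n)=g(u_{k,j}(n))$, the GD step is
\begin{equation}\label{eq:gd}
\theta_k(n+1)=\theta_k(n)-h\sum_{j=1}^m b_{k,j}(n)\ip{a_k}{r_j(n)}z_j,\qquad
c(n+1)=c(n)-h\sum_{j=1}^m r_j(n).
\end{equation}
The empirical risk, the Gram matrix, and its smallest eigenvalue are
\begin{equation}\label{eq:gram}
\risk_n=\frac1m\sum_{i=1}^m\|r_i(n)\|^2,\quad
G_{i,j}=2\ip{z_i}{z_j}\,\E\bigl[g(\ip{w_1}{x_i})g(\ip{w_1}{x_j})\bigr],\quad
\lambda=\lambda_{\min}(G).
\end{equation}
If $\sigma$ is piecewise affine and $\lambda>0$,\footnote{We treat $\lambda>0$ as a hypothesis, as in \cite[Theorem 4.3]{JK}. Contrary to \cite[Theorem 1.1(i)]{JK}, it does not always follow from distinctness of the inputs: for the ReLU, $d=1$, and the inputs $1,2,3$, the matrix $G_{i,j}=1+x_ix_j$ has rank two (cf.\ also \cite{HS}).} then \cite[Theorem 4.3]{JK} asserts for every $\varepsilon\in(0,1)$, all large $\wi$, and all small $\gamma$ that
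\begin{equation}\label{eq:conv}
\P\bigl(\forall\,n\in\N_0\colon\risk_n\le(1-\tfrac{\gamma\lambda}{m})^n\risk_0\bigr)\ge1-\varepsilon.
\end{equation}
Our main result shows that a slight modification of the ReLU destroys this conclusion. We write $|A|$ for the Lebesgue measure of a set $A$, and for quantitative statements we use the data
\begin{equation}\label{eq:two}
d=D=1,\qquad m=2,\qquad (x_1,y_1)=(1,20),\qquad (x_2,y_2)=(-1,-20).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\eta\in(0,1)$ and let $\rho_1,\rho_2,\ldots\in(0,\infty)$ converge to zero. Then there is a closed set $E\subseteq[0,\infty)$ with $|[j,j+1]\setminus E|\le\eta$ for all $j\in\N_0$ such that
\[
\sigma(v)=\int_0^v\ind_E(s)\,\mathrm ds\qquad\text{and}\qquad g=\ind_E
\]
have the following properties. For all $d,D,m,\wi\in\N$, all $\gamma\in(0,\infty)$, all pairwise distinct $x_1,\dots,x_m\in\R^d\setminus\{0\}$, and all $y_1,\dots,y_m\in\R^D$,
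\begin{enumerate}[(i)]
\item the Gram matrix is positive definite, that is, $\lambda>0$,
\item almost surely $\sigma$ is differentiable at every $u_{k,i}(n)$, with derivative $g(u_{k,i}(n))$,
\item almost surely there is $n_0\in\N_0$ such that $\theta_k(n)=\theta_k(n_0)$ for all $k$ and all $n\ge n_0$, and
\item if $y_1,\dots,y_m$ are not all equal, then $\P(\inf_{n\in\N_0}\risk_n>0)=1$.
\end{enumerate}
Moreover,
\begin{enumerate}[(i),start=5]
\item for the data \eqref{eq:two} and every $\gamma\in(0,\frac1{100}]$ there are infinitely many widths $\wi$ for which $\P(\inf_{n\in\N_0}\risk_n\ge\rho_\wi)\ge\frac34$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:construction} by combining Corollary~\ref{cor:life} with Lemma~\ref{lem:stable}. We first comment on its content.

The set $E$ is chosen before the data, the width, and the learning rate. Item (i) says that the usual spectral hypothesis always holds. Item (ii) says that the risk is differentiable at every iterate and that \eqref{eq:gd} is an exact gradient step, so the failure is not caused by a convention at the kinks. By item (iv), the probability of convergence to zero risk is exactly zero. Non-constant labels are needed because the output bias alone can fit constant ones. Item (v) shows that the remaining error admits no bound that decays at a prescribed rate in the width, not even $1/\log\log\wi$.

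Two further results locate the boundary of \eqref{eq:conv}. In \cite{JK} the activation is affine away from a finite set $S$. Theorem~\ref{thm:null} shows that a closed set $S$ can take the place of the finite set if and only if $|S|=0$. For $L$ kinks and slopes of order one, the condition in \cite[Theorem 4.3]{JK} asks for a width of order at least $L^3$, since it contains $L^2$ times the sum of the squared slopes. Theorem~\ref{thm:L} shows that the optimal order is $L^2$. The lower bound holds for activations which are uniformly close to the ReLU and on data which one neuron can fit.

As in \cite{DZPS,JK}, the output weights $a_k$ are not trained. This matters, since frozen neurons could otherwise still serve as features. We also do not decide whether $\inf_n\risk_n$ tends to zero as $\wi\to\infty$ at a fixed learning rate.

The construction is inspired by work on the Erd\H os similarity problem. Kolountzakis \cite{Ko} used randomly deleted short intervals to find, for any given infinite set, a set of nearly full measure that contains almost no affine copy of it (cf.\ \cite{JLM} for a survey and \cite{OAI} for recent progress). Similarly, we want the pre-activations to fall into the gaps of $E$. Results on fixed sequences do not apply here, because the trajectory depends on $E$. A neuron is stopped only when all its $m$ pre-activations lie in gaps at the same step, and long before this happens, single hits have changed the trajectory. In addition, one set has to serve uncountably many data sets and learning rates. We therefore place the gaps according to the fractional part of $Ne^v$ and let their density oscillate with $v$. Borel's theorem on exponential identities then excludes all resonances, and as $N\to\infty$ the gaps act like independent random masks. The expansion we use is of the kind familiar from homogenization (cf.\ \cite{Al}). In a different regime, Kong \& Tao \cite{KT} showed that fine structure in an objective function can make GD behave stochastically.

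The article has three further sections. Section~\ref{sec:frame} sets up GD processes with prescribed activation patterns. Section~\ref{sec:patterns} computes the law of the activation pattern when the gaps are very fine. Section~\ref{sec:error} contains the proof of Theorem~\ref{thm:main} and the two results on the set of kinks.

\section{Mathematical framework for gradient descent (GD) processes}\label{sec:frame}

This section fixes the notation (cf.\ Setting~\ref{set}), shows that the pre-activations are piecewise analytic functions of the initialization once the activation pattern is prescribed (cf.\ Lemma~\ref{lem:branch}), and collects elementary estimates for the data \eqref{eq:two} (cf.\ Lemma~\ref{lem:two}).

\subsection{Mathematical description of GD processes}

\begin{setting}\label{set}
The following notation is used throughout. A \emph{configuration} is a tuple $p=(d,D,m,\wi,x,y,\gamma)$ as in the introduction. Two configurations have the same \emph{type} if they share $d,D,m,\wi$ and the set of pairs $(i,j)$ with $\ip{z_i}{z_j}=0$. Within one type, convergence and compactness refer to $(x,y,\gamma)$. We take $\Omega=(\R^d)^\wi\times(\R^D)^\wi$, with elements $\omega=(w,a)$ and the Gaussian law $\P$ described above.

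An \emph{activation pair} $(\sigma,g)$ consists of a bounded Borel function $g\colon\R\to\R$ and a function $\sigma$ with $\sigma(v)=\sigma(0)+\int_0^vg$. For a Borel set $A\subseteq\R$ put
\[
\sigma_A(v)=\int_0^v\ind_A(s)\,\mathrm ds\qquad\text{and}\qquad\mu(A)=\sup_{j\in\Z}|A\cap[j,j+1]|.
\]
The \emph{$A$-process} is the process \eqref{eq:ur}--\eqref{eq:gd} for the pair $(\sigma_A,\ind_A)$. In it, neuron $k$ is \emph{alive} at step $n$ if $b_{k,i}(n)=1$ for some $i$, and \emph{dead} otherwise. A dead neuron does not move and hence stays dead. The \emph{lifetime} $\tau_k\in\N_0\cup\{\infty\}$ is the number of steps at which neuron $k$ is alive. Thus $\tau_k>n$ if and only if it is alive at step $n$.
\end{setting}

\subsection{Processes with prescribed activation patterns}

\begin{definition}[Patterns]\label{def:pattern}
For $T\in\N_0$ let $I_T=\{1,\dots,\wi\}\times\{1,\dots,m\}\times\{0,\dots,T\}$. We call $n$ the \emph{time} of the index $\ell=(k,i,n)$ and abbreviate $u_\ell=u_{k,i}(n)$ and $b_\ell=b_{k,i}(n)$. A \emph{pattern} is an element $b\in\{0,1\}^{I_T}$. The random pattern of the $A$-process is denoted by $\Pi_T(A,p)$. For a Lipschitz function $\varphi$ we denote by $u_\ell[\varphi,b,p]\colon\Omega\to\R$ the pre-activations obtained from \eqref{eq:ur}--\eqref{eq:gd} with $\sigma=\varphi$ and with the \emph{prescribed} numbers $b_\ell$.

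An index $(k,i,n)$ is \emph{fresh} if $n=0$ or if $b_{k,j}(n-1)\ip{z_i}{z_j}\ne0$ for some $j$. The set $\fresh$ of fresh indices depends only on $b$ and on the type of $p$. The pattern $b$ is \emph{admissible} if $b_\ell=0$ for all $\ell\notin\fresh$.
\end{definition}

Induction on time shows that
\begin{equation}\label{eq:consistent}
\Pi_T(A,p)=b\quad\Longleftrightarrow\quad\forall\,\ell\in I_T\colon\ \ind_A\bigl(u_\ell[\sigma_A,b,p]\bigr)=b_\ell .
\end{equation}
If $(k,i,n)$ is not fresh, then $u_{k,i}(n)=u_{k,i}(n-1)$ for every activation, and $b_{k,i}(n-1)=0$ because $\ip{z_i}{z_i}\neq0$. Hence $\Pi_T(A,p)$ is always admissible, and for admissible $b$ it suffices to check \eqref{eq:consistent} for $\ell\in\fresh$.

\begin{definition}[Regular sets and branches]\label{def:branch}
A set $E\subseteq[0,\infty)$ is \emph{regular} if it is closed and $\partial E$ is locally finite. For such a set and for $q\in[0,1)$ put
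\[
\delta(v)=\tfrac q4(2+\cos v+\sin v)\in[\tfrac q8,q],\qquad
\varphi(v)=\int_0^v\ind_E(s)(1-\delta(s))\,\mathrm ds,\qquad\chi(v)=\cos v-\sin v .
\]
Let $J$ be a component of $\R\setminus\partial E$. Either $J\cap E=\emptyset$ and $\varphi$ is constant on $\overline J$, or $J\subseteq E$ and
\begin{equation}\label{eq:branch}
\varphi(v)=\mathrm{const}+(1-\tfrac q2)v+\tfrac q4\chi(v)\qquad\text{for }v\in\overline J.
\end{equation}
The entire function that agrees with $\varphi$ on $J$ is the \emph{branch} of $J$. Given a pattern $b$ and a family $\JJ=(J_\ell)_{\ell\in I_T}$ of components, let $V^\JJ_\ell$ be defined like $u_\ell[\varphi,b,p]$, except that at each index $\ell'$ the function $\varphi$ is replaced by the branch of $J_{\ell'}$.
\end{definition}

Each $V_\ell^\JJ$ is an entire function of $(\omega,x,y,\gamma)$ which is real for real arguments. For $a=0$ the hidden parameters do not move, so that
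\begin{equation}\label{eq:azero}
V^\JJ_{(k,i,n)}(w,0)=\ip{w_k}{x_i}.
\end{equation}
In particular, no $V_\ell^\JJ$ is constant in $\omega$.

\begin{lemma}\label{lem:branch}
In the situation of Definition~\ref{def:branch} let $u_\ell=u_\ell[\varphi,b,p]$ and $O_\JJ=\{\omega\colon u_\ell(\omega)\in J_\ell\text{ for all }\ell\}$. Then the countably many sets $O_\JJ$ are open and disjoint, their union has full measure, and $u_\ell=V_\ell^\JJ$ on $O_\JJ$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:branch}]
The sets are clearly disjoint, and they are open because the $u_\ell$ are continuous. Induction on time gives $u_\ell=V_\ell^\JJ$ on the larger set where $u_{\ell'}\in\overline{J_{\ell'}}$ for all $\ell'$. These larger sets cover $\Omega$. A point outside $\bigcup_\JJ O_\JJ$ therefore satisfies $V^\JJ_\ell(\omega)=s$ for some $\JJ$, $\ell$, and $s\in\partial E$. These are countably many level sets of non-constant real-analytic functions, and each of them is a null set.
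\end{proof}

\subsection{GD processes for two training points}

\begin{lemma}\label{lem:two}
Consider the $A$-process for the data \eqref{eq:two}, a Borel set $A\subseteq\R$, any width, and $\gamma\le\frac1{100}$. Put $\Delta_{k,i}=\sup_n|\sigma_A(u_{k,i}(n))-\sigma_A(u_{k,i}(0))|$. Then $\lambda=4\,\P(w_1\in A)$, and there is an event $\Omega_A$, which does not depend on $\gamma$ and has probability at least $0.84$, on which the following holds.
\begin{enumerate}[(i)]
\item We have $\inf_n\risk_n\ge\exp(-\sum_ka_k^2\tau_k)$.
\item If $u_{k,i}(0)\notin A$, then $\Delta_{k,i}=0$. If $u_{k,i}(0)$ lies between two open intervals in $\R\setminus A$, both longer than $300\gamma$, then $\Delta_{k,i}$ is at most the distance between them.
\item If $\sum_{k,i}|a_k|\Delta_{k,i}\le10$, then $\inf_n\risk_n\ge25$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Here $h=\gamma$, $\ip{z_1}{z_2}=0$, and $\|z_i\|^2=2$. This gives the formula for $\lambda$ and
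\begin{equation}\label{eq:decouple}
u_{k,i}(n+1)=u_{k,i}(n)-2\gamma\,a_k\,b_{k,i}(n)\,r_i(n).
\end{equation}
Let $\Omega_A$ be the event that $\sum_ka_k^2\le25$ and $|r_i(0)+y_i|\le10$ for $i=1,2$. Since $\E\sum_ka_k^2=2$ and $\E|r_i(0)+y_i|^2\le4$, Markov's inequality gives $\P(\Omega_A)\ge0.84$. We work on $\Omega_A$. As $\sigma_A$ is non-decreasing and $1$-Lipschitz, \eqref{eq:decouple} yields
\[
r_i(n+1)=(1-\gamma-2\gamma B_i(n))\,r_i(n)-\gamma\,r_{3-i}(n)\qquad\text{with}\qquad0\le B_i(n)\le\sum_{k\colon\tau_k>n}a_k^2\le25 .
\]
By induction, $-30\le r_1(n)<0<r_2(n)\le30$ for all $n$. The difference $\Gamma_n=r_2(n)-r_1(n)$ satisfies $\Gamma_0\ge20$, $\risk_n\ge\Gamma_n^2/4$, and $\Gamma_{n+1}\ge(1-2\gamma\max_iB_i(n))\Gamma_n$. Since $1-s\ge e^{-2s}$ on $[0,\frac12]$, we get $\Gamma_n\ge20\exp(-4\gamma\sum_ka_k^2\tau_k)$, which implies (i).

By \eqref{eq:decouple}, each $u_{k,i}$ moves by at most $300\gamma$ per step and stops for good once it leaves $A$. It therefore cannot cross an open interval in $\R\setminus A$ that is longer than $300\gamma$. As $\sigma_A$ is constant on such intervals, (ii) follows. Finally, $\Gamma_n$ does not involve $c(n)$, so $\Gamma_n\ge20-\sum_{k,i}|a_k|\Delta_{k,i}$. This gives (iii).
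\end{proof}

\section{Analysis of activation patterns}\label{sec:patterns}

In this section we cut many fine gaps of local density $\delta$ into a regular set. The main result, Proposition~\ref{prop:limit}, states that in the limit every fresh pre-activation falls into a gap as if by an independent coin toss. It rests on the absence of resonances (cf.\ Lemma~\ref{lem:fresh}) and on a first-order expansion of the perturbed activation (cf.\ Lemma~\ref{lem:corr}). Lemma~\ref{lem:stable} shows that later and much sparser gaps do not undo this effect. Lemma~\ref{lem:borel} is classical.

\subsection{Absence of resonances between fresh pre-activations}

\begin{lemma}[Borel]\label{lem:borel}
Let $F_1,\dots,F_M$ be entire functions on $\mathbb C^s$ whose pairwise differences are non-constant, and let $P_1,\dots,P_M$ be polynomials with $\sum_\nu P_\nu e^{F_\nu}=0$ on $\R^s$. Then $P_1=\dots=P_M=0$.
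\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:borel}]
The identity extends to $\mathbb C^s$. For $s=1$ the assertion is Borel's theorem \cite{Bo} (cf.\ \cite[Theorem 1.51]{YY}, whose growth condition holds because polynomials are small with respect to transcendental functions). For general $s$, suppose that $P_1\ne0$. Choose a point at which $P_1$ and the gradients of all differences $F_\nu-F_{\nu'}$, $\nu\neq\nu'$, are non-zero. Restricting to a generic complex line through this point contradicts the case $s=1$.
\end{proof}

\begin{lemma}\label{lem:fresh}
In the situation of Definition~\ref{def:branch} let $q>0$, fix a configuration, let $b$ be admissible, and assume that $J_\ell\subseteq E$ whenever $b_\ell=1$. Then for every $\kappa\in\Z^\fresh\setminus\{0\}$ the function $\sum_{\ell\in\fresh}\kappa_\ell\exp(V^\JJ_\ell)$ is non-constant on $\Omega$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fresh}]
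Write $V_\ell=V_\ell^\JJ$. No $V_\ell$ is constant. By Lemma~\ref{lem:borel} it therefore suffices to show that $V_\ell-V_{\ell'}$ is non-constant for distinct $\ell,\ell'\in\fresh$. If the two indices differ in the neuron or in the data point, this follows from \eqref{eq:azero}, because the inputs are non-zero and distinct. We treat the remaining pairs by induction on the larger of the two times. So let $(k,i,n')$ and $(k,i,n)$ be fresh with $n'<n$, and assume the claim for all fresh indices of time less than $n$.

For $t\le T$ let $\mathcal M_t$ be the set of functions
\[
P+\sum_{\ell\in\fresh\text{ of time}<t}C_\ell\,\chi(V_\ell)
\]
with real polynomials $P,C_\ell$ on $\Omega$. Every $V_\ell$ with $\ell\notin\fresh$ equals $V_{\ell'}$ for a fresh index $\ell'$ of earlier time. Thus \eqref{eq:branch} and induction on $t$ show that, in the recursion defining the $V_\ell$, all coordinates of the parameters at step $t$ belong to $\mathcal M_t$. In particular, $V_{(k,i,n')}$ and $V_{(k,i,n-1)}$ belong to $\mathcal M_{n-1}$. Moreover,
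\[
V_{(k,i,n)}-V_{(k,i,n-1)}=-h\sum_{j=1}^mb_{k,j}(n-1)\ip{z_i}{z_j}\ip{a_k}{r_j(n-1)}.
\]
Choose $j$ with $b_{k,j}(n-1)\ip{z_i}{z_j}\ne0$ and put $\ell^*=(k,j,n-1)$. Since $b_{\ell^*}=1$, the index $\ell^*$ is fresh and $J_{\ell^*}\subseteq E$. The term $\chi(V_{\ell^*})$ enters the right-hand side only through the summand $\frac q4a_k\chi(V_{\ell^*})$ of $r_j(n-1)$. If $V_{(k,i,n)}-V_{(k,i,n')}$ were constant, we would therefore obtain an identity
\begin{equation}\label{eq:identity}
P+\sum_{\ell\in\fresh\text{ of time}<n}C_\ell\,\chi(V_\ell)=0\qquad\text{with}\qquad C_{\ell^*}=-\tfrac{hq}4\ip{z_i}{z_j}\|a_k\|^2\neq0 .
\end{equation}
Insert $2\chi(V)=(1+\ii)e^{\ii V}+(1-\ii)e^{-\ii V}$. The exponents that occur are $0$ and $\pm\ii V_\ell$. By the induction hypothesis, two of them can differ by a constant only if they are $\ii V_\ell$ and $-\ii V_{\ell'}$, and each $\ell$ has at most one such partner $\ell'$. The two exponents are then equal, since all $V_\ell$ vanish at $\omega=0$. After merging equal exponents, Lemma~\ref{lem:borel} gives $(1+\ii)C_{\ell^*}+(1-\ii)C'=0$, where $C'$ is either zero or one of the real polynomials $C_{\ell'}$. Taking real and imaginary parts yields $C_{\ell^*}=0$, which contradicts \eqref{eq:identity}.
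\end{proof}

\subsection{Activation functions with rapidly oscillating gaps}

We identify $[0,1)$ with $\TT=\R/\Z$. For a regular set $E$, $q\in(0,1)$, and $N\in\N$, let $\psi_N(v)\in[0,1)$ be the fractional part of $Ne^v$ and put
\begin{equation}\label{eq:gaps}
U_N=\{v\in\R\colon0<\psi_N(v)<\delta(v)\}\qquad\text{and}\qquad E^N=E\setminus U_N .
\end{equation}

\begin{lemma}\label{lem:corr}
The set $E^N$ is regular, $\mu(E\setminus E^N)\le q+4/N$, and $\sigma_{E^N}\to\varphi$ locally uniformly. Moreover, every sequence $N\to\infty$ has a subsequence for which there is a continuous function $R\colon(\R\setminus\partial E)\times\TT\to\R$ with
\begin{equation}\label{eq:corr}
N\bigl(\sigma_{E^N}(v)-\varphi(v)\bigr)-R(v,\psi_N(v))\to0\qquad\text{locally uniformly on }\R\setminus\partial E .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
The set $U_N=\bigcup_{l\in\Z}\{v\colon l<Ne^v<l+\delta(v)\}$ is open. Its boundary points in a compact interval are zeros of finitely many non-zero analytic functions. Hence $E^N$ is regular. For $s\in[0,1]$ put
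\[
H(v,s)=e^{-v}\bigl(\delta(v)s-\min\{s,\delta(v)\}\bigr).
\]
Since $H(v,0)=H(v,1)=0$, this is a locally Lipschitz function on $\R\times\TT$. It satisfies $|H|\le e^{-v}$ and $|\partial_vH|\le2e^{-v}$. For almost every $v$ we have
\[
\frac{\mathrm d}{\mathrm dv}H(v,\psi_N(v))=N\bigl(\delta(v)-\ind_{U_N}(v)\bigr)+(\partial_vH)(v,\psi_N(v)).
\]
Consequently $|\int_J(\delta-\ind_{U_N})|\le4/N$ for every bounded interval $J\subseteq[0,\infty)$, which gives the bound on $\mu(E\setminus E^N)$. Furthermore, $(\sigma_{E^N}-\varphi)'=\ind_E\,(\delta-\ind_{U_N})$ almost everywhere. As $\partial E$ is locally finite, $N(\sigma_{E^N}-\varphi)$ is bounded on bounded sets, uniformly in $N$. The functions
\[
\Lambda_N(v)=N\bigl(\sigma_{E^N}(v)-\varphi(v)\bigr)-\ind_E(v)H(v,\psi_N(v))
\]
are thus locally uniformly bounded, and they are $2$-Lipschitz on every component of $\R\setminus\partial E$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly on $\R\setminus\partial E$ to a continuous function $\Lambda$. Take $R(v,s)=\ind_E(v)H(v,s)+\Lambda(v)$.
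\end{proof}

\subsection{The limit law of the activation pattern}

\begin{proposition}\label{prop:limit}
Let $E$ be regular, let $q\in(0,1)$ and $T\in\N_0$, and put
\[
\pi(1\mid v)=\ind_E(v)(1-\delta(v))\qquad\text{and}\qquad\pi(0\mid v)=1-\pi(1\mid v).
\]
Along a sequence $N\to\infty$ let $p_N\to p$, where all these configurations have the same type. Then every admissible pattern $b$ satisfies
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}\P\bigl(\Pi_T(E^N,p_N)=b\bigr)=\E\Bigl[\,\prod_{\ell\in\fresh}\pi\bigl(b_\ell\bigm|u_\ell[\varphi,b,p]\bigr)\Bigr].
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
The right-hand side does not involve $R$, so we may pass to a subsequence along which \eqref{eq:corr} holds. Put
\[
u_\ell=u_\ell[\varphi,b,p],\qquad v^N_\ell=u_\ell[\varphi,b,p_N],\qquad u_\ell^N=u_\ell[\sigma_{E^N},b,p_N].
\]
Both $v_\ell^N$ and $u^N_\ell$ converge to $u_\ell$ locally uniformly on $\Omega$. By Lemma~\ref{lem:branch} and inner regularity, it suffices to prove \eqref{eq:limit} with $\P$ replaced by its restriction $\P_Q$ to a compact set $Q\subseteq O_\JJ$. For large $N$ the values of $v_\ell^N$ and $u_\ell^N$ on $Q$ lie in a fixed compact subset of $J_\ell$. If $b_\ell=1$ and $J_\ell\cap E=\emptyset$ for some $\ell$, then both sides vanish. We may thus assume the hypothesis of Lemma~\ref{lem:fresh}.

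\emph{Step 1: the unperturbed phases equidistribute.} Let $s^N=(\psi_N(v_\ell^N))_{\ell\in\fresh}\in\TT^\fresh$. We claim that the image of $\P_Q$ under $\omega\mapsto(\omega,s^N)$ converges weakly to the product of $\P_Q$ and the uniform distribution on $\TT^\fresh$. For $\kappa\in\Z^\fresh\setminus\{0\}$ let $\Phi_N$ and $\Phi$ be the function $\sum_{\ell\in\fresh}\kappa_\ell\exp(V_\ell^\JJ)$ for the configurations $p_N$ and $p$, respectively. For large $N$ we have $\Phi_N=\sum_{\ell\in\fresh}\kappa_\ell\exp(v_\ell^N)$ on $Q$. By the Stone--Weierstrass theorem it suffices to show that
\begin{equation}\label{eq:osc}
\int_\Omega f(\omega)\,e^{2\pi\ii N\Phi_N(\omega)}\,\mathrm d\omega\to0
\end{equation}
for every Lebesgue integrable $f$. The functions $\Phi_N$ converge to $\Phi$ locally uniformly together with all derivatives. By Lemma~\ref{lem:fresh} and analyticity, the open set $\{\nabla\Phi\ne0\}$ has full measure. Smooth functions with compact support in this set are therefore dense in $L^1$. For such an $f$ and large $N$, integration by parts bounds the modulus of the integral in \eqref{eq:osc} by
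\[
\frac1{2\pi N}\int_\Omega\Bigl|\operatorname{div}\Bigl(\frac{f\,\nabla\Phi_N}{\|\nabla\Phi_N\|^2}\Bigr)\Bigr|\,\mathrm d\omega=O(1/N).
\]
This proves the claim.

\emph{Step 2: the perturbation depends only on earlier phases.} We claim that there are continuous functions $Y_\ell\colon Q\times\TT^\fresh\to\R$ such that $Y_\ell(\omega,s)$ depends only on $\omega$ and on the coordinates of $s$ whose time is less than that of $\ell$, and such that, uniformly on $Q$,
\begin{equation}\label{eq:Y}
N(u^N_\ell-v_\ell^N)=Y_\ell(\omega,s^N)+o(1).
\end{equation}
We prove by induction on $n$ the corresponding statement for the difference of the parameter vectors of the two recursions at step $n$. It implies \eqref{eq:Y} for all indices of time $n$. At step $0$ the difference is zero. Assume the statement at step $n$, and let $\ell$ have time $n$. Then \eqref{eq:Y} gives, in $\TT$,
\begin{equation}\label{eq:phase}
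\psi_N(u_\ell^N)=\psi_N(v_\ell^N)+e^{u_\ell}Y_\ell+o(1),
\end{equation}
where $Y_\ell=Y_\ell(\omega,s^N)$. Together with \eqref{eq:corr} this yields
\[
N\bigl(\sigma_{E^N}(u^N_\ell)-\varphi(v_\ell^N)\bigr)=\varphi'(u_\ell)Y_\ell+R\bigl(u_\ell,\psi_N(v_\ell^N)+e^{u_\ell}Y_\ell\bigr)+o(1).
\]
Here $\psi_N(v_\ell^N)$ is a coordinate of $s^N$ of time at most $n$. This is also true if $\ell\notin\fresh$, because $p_N$ has the type of $p$ and so $v^N_\ell$ repeats an earlier fresh value exactly. With $b$ prescribed, the step \eqref{eq:gd} is an affine function of the current parameters and activation values. Its coefficients are the same in both recursions and converge uniformly on $Q$. The statement at step $n+1$ follows.

\emph{Step 3: conclusion.} For fixed $\omega$, the map $s\mapsto(s_\ell+e^{u_\ell}Y_\ell(\omega,s))_{\ell\in\fresh}$ shifts every coordinate by a function of earlier coordinates. It therefore preserves the uniform distribution on $\TT^\fresh$. By Step 1 and \eqref{eq:phase}, the family $(u_\ell^N,\psi_N(u_\ell^N))_{\ell\in\fresh}$ converges in law under $\P_Q$ to $(u_\ell,s_\ell)_{\ell\in\fresh}$, where $s$ is uniform on $\TT^\fresh$ and independent of $\omega$.

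By \eqref{eq:consistent}, we have $\Pi_T(E^N,p_N)=b$ if and only if $\ind_{E^N}(u_\ell^N)=b_\ell$ for all $\ell\in\fresh$. If $J_\ell\cap E=\emptyset$, this condition holds on $Q$ for large $N$, and $\pi(b_\ell\mid u_\ell)=1$. If $J_\ell\subseteq E$, then $u_\ell^N\notin E^N$ is equivalent to $0<\psi_N(u^N_\ell)<\delta(u^N_\ell)$. The boundary cases $s_\ell\in\{0,\delta(u_\ell)\}$ are null for the limit law. The portmanteau theorem now gives \eqref{eq:limit}.
\end{proof}

\begin{cor}\label{cor:life}
Let $E$ be regular with $|E|>0$, let $q\in(0,1)$, and let $K$ be a compact set of configurations of one type. Then the $E^N$-processes satisfy for all $k,i,n$ that
\begin{enumerate}[(i)]
\item $\limsup_{N\to\infty}\sup_{p\in K}\P(\tau_k>n)\le(1-(q/8)^m)^{n+1}$ and
\item $\liminf_{N\to\infty}\inf_{p\in K}\P\bigl(b_{1,i}(0)=1\text{ and }b_{1,j}(0)=0\text{ for all }j\ne i\bigr)>0$.
\end{enumerate}
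\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:life}]
By compactness it suffices to consider sequences $p_N\to p$ in $K$, to which Proposition~\ref{prop:limit} applies. Both the freshness of $\ell$ and the value $u_\ell[\varphi,b,p]$ depend only on the entries of $b$ at earlier times. For fixed $\omega$, the products in \eqref{eq:limit} are therefore the probabilities of the following sampling procedure. At each time, draw the fresh entries independently according to $\pi(\cdot\mid u_\ell)$ and set the other entries to zero.

Since $\pi(0\mid v)\ge q/8$, at each step neuron $k$ is dead with conditional probability at least $(q/8)^m$, and a dead neuron stays dead. This proves (i). The limit of the probability in (ii) is at least $(q/8)^{m-1}(1-q)\,\P(\ip{w_1}{x_i}\in E)$, which is positive.
\end{proof}

\subsection{Stability of activation patterns}

\begin{lemma}\label{lem:stable}
Let $E$ be regular, let $K$ be a compact set of configurations of one type, and let $T\in\N_0$ and $\varepsilon>0$. Then there is $\zeta>0$ such that all Borel sets $A\subseteq E$ with $\mu(E\setminus A)\le\zeta$ and all $p\in K$ satisfy $\P(\Pi_T(A,p)\ne\Pi_T(E,p))\le\varepsilon$.
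\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $A_\nu\subseteq E$ satisfy $\mu(E\setminus A_\nu)\to0$, and let $p_\nu\to p$ in $K$. We show that $\P(\Pi_T(A_\nu,p_\nu)\neq\Pi_T(E,p))\to0$. Since this also applies with $A_\nu=E$, the lemma then follows by compactness. Fix a pattern $b$ and put $u^\nu_\ell=u_\ell[\sigma_{A_\nu},b,p_\nu]$ and $u_\ell=u_\ell[\sigma_E,b,p]$. There are finitely many patterns, so by \eqref{eq:consistent} it suffices to prove for all $\ell$ that
\begin{equation}\label{eq:indconv}
\ind_{A_\nu}(u_\ell^\nu)\to\ind_E(u_\ell)\qquad\text{in probability.}
\end{equation}

On bounded subsets of $\Omega$ the functions $u_\ell^\nu$ are uniformly Lipschitz and converge uniformly to $u_\ell$. Choose $\xi\in\R^d$ such that $\ip{\xi}{x_i}\ne0$ for all inputs of $p$. Let $\partial$ be the directional derivative on $\Omega$ that moves every $w_k$ in the direction $\xi$ and fixes $a$. Lemma~\ref{lem:branch} with $q=0$ gives an open set $O$ of full measure on which $u_\ell\notin\partial E$ and $u_\ell$ is analytic. By \eqref{eq:azero} no $\partial V_\ell^\JJ$ vanishes identically, so $\partial u_\ell\ne0$ almost everywhere. We use the chain rule $\partial(\sigma_B\circ f)=\ind_B(f)\,\partial f$, which holds almost everywhere for Borel sets $B$ and locally Lipschitz $f$ (cf.\ \cite{SV}, applied on lines).

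We prove by induction on $n$ that the $\partial$-derivatives of the parameters at step $n$ converge in probability to those of the limiting recursion, and that \eqref{eq:indconv} holds at time $n$. The first assertion is trivial for $n=0$. Assume it at step $n$, and let $\ell$ have time $n$. Then $\partial u_\ell^\nu\to\partial u_\ell$ locally in $L^1$, by bounded convergence. Let $Q\subseteq O$ be a closed ball on which $|\partial u_\ell|\ge\alpha>0$, so that $\partial u_\ell$ has constant sign on $Q$. With $B_\nu=E\setminus A_\nu$ we obtain
\[
\alpha\,\bigl|\{\omega\in Q\colon u_\ell^\nu\in B_\nu\}\bigr|
\le\Bigl|\int_Q\ind_{B_\nu}(u^\nu_\ell)\,\partial u_\ell\Bigr|
\le\Bigl|\int_Q\partial(\sigma_{B_\nu}\circ u_\ell^\nu)\Bigr|+\int_Q|\partial u_\ell^\nu-\partial u_\ell| .
\]
The first term on the right tends to zero, as one sees by integrating along chords of $Q$ and using that $\sigma_{B_\nu}\to0$ locally uniformly. The second term tends to zero as well. Countably many such balls cover almost all of $\Omega$, so $\P(u_\ell^\nu\in B_\nu)\to0$. Since $\ind_E(u_\ell^\nu)\to\ind_E(u_\ell)$ on $O$, this proves \eqref{eq:indconv} at time $n$. The chain rule now gives $\partial(\sigma_{A_\nu}\circ u^\nu_\ell)\to\partial(\sigma_E\circ u_\ell)$ in probability. Differentiating \eqref{eq:ur}--\eqref{eq:gd} yields the first assertion at step $n+1$.
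\end{proof}

\section{Error analysis for GD in the training of ANNs}\label{sec:error}

In Section~\ref{sec:construction} we apply Corollary~\ref{cor:life} and Lemma~\ref{lem:stable} alternately to construct the set in Theorem~\ref{thm:main}. Section~\ref{sec:positive} contains a convergence result in terms of the oscillation of $g$. Its proof is a variant of the standard perturbation argument (cf.\ \cite{DZPS,JK,OS}), and we include it in order to make the bounds in Section~\ref{sec:sharp} two-sided.

\subsection{Non-convergence for all widths and all learning rates}\label{sec:construction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are countably many types. The configurations of one type form a locally closed, hence $\sigma$-compact, subset of a Euclidean space. We can therefore choose non-empty compact sets $K_1,K_2,\dots$, each of one type, such that every configuration lies in infinitely many of them. Put $\varepsilon_j=\frac1{100j}$, $E_0=[0,\infty)$, and $\zeta_0=\eta$. We construct regular sets $E_0\supseteq E_1\supseteq\cdots$ and numbers $\zeta_j>0$ with
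\begin{equation}\label{eq:budget}
\mu(E_{j-1}\setminus E_j)\le\zeta_{j-1}/2\qquad\text{and}\qquad\zeta_j\le\zeta_{j-1}/2 .
\end{equation}
In particular $\mu(E_0\setminus E_j)\le\eta<1$, so that every $E_j$ has positive measure.

\emph{Stage $j$.} Put $q=\zeta_{j-1}/4$ and $\beta_j=(q/8)^2$. Choose $\wi_j\ge j$ with $\rho_{\wi_j}\le\exp(-100/\beta_j)$. Let $K_j'$ be the set of configurations with data \eqref{eq:two}, width $\wi_j$, and $\gamma\in[\varepsilon_j,\frac1{100}]$. Choose $T_j\ge j$ such that $\wi\,(1-(q/8)^m)^{T_j+1}<\varepsilon_j$ for the values of $(\wi,m)$ in $K_j$ and in $K_j'$. Let $E_j=(E_{j-1})^N$ as in \eqref{eq:gaps}, where $N\ge4/q$ is so large that the $E_j$-process has the following properties.
\begin{enumerate}[(a)]
\item For all configurations in $K_j\cup K_j'$ we have $\P(\max_k\tau_k>T_j)\le\varepsilon_j$.
\item For all configurations in $K_j'$ and all $k$ we have $\E[\min\{\tau_k,T_j\}^2]\le2/\beta_j^2$.
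\item There is $\alpha_j>0$ such that, for all configurations in $K_j$ and all $i$, the event in Corollary~\ref{cor:life}(ii) has probability at least $\alpha_j$.
\end{enumerate}
Such an $N$ exists by Corollary~\ref{cor:life}. For (b) we use that $\E[\min\{\tau_k,T_j\}^2]=\sum_{n<T_j}(2n+1)\P(\tau_k>n)$ and that $\sum_{n\ge0}(2n+1)(1-\beta_j)^{n+1}<2/\beta_j^2$. Lemma~\ref{lem:corr} gives the first inequality in \eqref{eq:budget}. By Lemma~\ref{lem:stable} we can now choose $\zeta_j\in(0,\zeta_{j-1}/2]$ such that
\begin{equation}\label{eq:inherit}
\P\bigl(\Pi_{T_j}(A,p)\ne\Pi_{T_j}(E_j,p)\bigr)\le\min\{\varepsilon_j,\alpha_j/2\}
\end{equation}
for all $p\in K_j\cup K_j'$ and all Borel sets $A\subseteq E_j$ with $\mu(E_j\setminus A)\le\zeta_j$.

Let $E=\bigcap_jE_j$. This set is closed, and \eqref{eq:budget} gives $\mu(E_j\setminus E)\le\zeta_j$ for all $j\in\N_0$. The case $j=0$ is the asserted density bound. For $j\geq1$ we see that \eqref{eq:inherit} holds with $A=E$. To prove (i)--(iv), fix a configuration $p$ and let $j$ range over the infinitely many indices with $p\in K_j$.

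\emph{Proof of (i).} By (c) and \eqref{eq:inherit}, the $m$ disjoint events in Corollary~\ref{cor:life}(ii) each have probability at least $\alpha_j/2$ for the $E$-process. Hence every $v\in\R^m$ satisfies
\[
\ip v{Gv}=2\,\E\Bigl\|\sum_{i=1}^mv_i\,b_{1,i}(0)\,z_i\Bigr\|^2\ge\alpha_j\sum_{i=1}^mv_i^2\|z_i\|^2\ge\alpha_j\|v\|^2 .
\]

\emph{Proof of (ii).} Let $E^*$ be the Borel set of points of $E$ at which $\sigma_E$ has derivative $1$. By the Lebesgue differentiation theorem $|E\setminus E^*|=0$. Thus $\sigma_{E^*}=\sigma_E$, and \eqref{eq:inherit} also holds with $A=E^*$. With probability at least $1-2\varepsilon_j$ we therefore have $\Pi_{T_j}(E^*,p)=\Pi_{T_j}(E,p)$. On this event the two processes coincide up to step $T_j$, and no pre-activation up to that step lies in $E\setminus E^*$. Letting $j\to\infty$ shows that almost surely all pre-activations lie in $E^*$ or in the open set $\R\setminus E$, on which $\sigma_E'=0$.

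\emph{Proof of (iii).} The event $\{\max_k\tau_k\le T_j\}$ is determined by the pattern up to step $T_j$. By (a) and \eqref{eq:inherit} it has probability at least $1-2\varepsilon_j$ for the $E$-process. Hence $n_0=\max_k\tau_k$ is almost surely finite.

\emph{Proof of (iv).} Let $y_i\ne y_{i'}$. The function $\sigma_E$ is constant on each of the countably many components of $\R\setminus E$. Hence the set $\mathcal D=\{\sigma_E(v)-\sigma_E(v')\colon v,v'\notin E\}$ is countable. For $n\ge n_0$ all neurons are dead, so that
\[
r_i(n)-r_{i'}(n)=\sum_{k=1}^\wi t_ka_k-(y_i-y_{i'})
\]
with a random $t\in\mathcal D^\wi$ that does not depend on $n$. For each fixed $t\in\mathcal D^\wi$ the vector $\sum_kt_ka_k$ is either zero or a non-degenerate Gaussian vector, so it almost surely differs from $y_i-y_{i'}$. Since $\mathcal D^\wi$ is countable, almost surely
\[
\inf_{n\ge n_0}\risk_n\ge\tfrac1{2m}\|r_i(n_0)-r_{i'}(n_0)\|^2>0 .
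\]
The risk cannot vanish at an earlier step either, because the process would be constant from that step on.

\emph{Proof of (v).} Let $j$ be so large that $\varepsilon_j\le\gamma$, and take the width $\wi_j$. By (b), the identity $\E a_k^4=12/\wi_j^2$, and the Cauchy--Schwarz inequality, the $E_j$-process satisfies $\E\sum_ka_k^2\min\{\tau_k,T_j\}\le5/\beta_j$. Markov's inequality, (a), and \eqref{eq:inherit} show that the $E$-process satisfies $\sum_ka_k^2\tau_k\le100/\beta_j$ with probability at least $0.95-2\varepsilon_j\ge0.93$. By Lemma~\ref{lem:two}(i), with probability at least $0.77$ we have
\[
\inf_n\risk_n\ge\exp(-100/\beta_j)\ge\rho_{\wi_j}.
\]
Since $\wi_j\ge j$, this holds for infinitely many widths.
\end{proof}

\subsection{Convergence for derivatives with small mean oscillation}\label{sec:positive}

\begin{proposition}\label{prop:positive}
Fix training data, $\mathfrak l,\lambda_0\in(0,\infty)$, and $\varepsilon\in(0,1)$. Then there is $C\ge1$ with the following property. Let $(\sigma,g)$ be an activation pair with $\sup|g|\le\mathfrak l$, $|\sigma(0)|\le\mathfrak l$, and $\lambda\ge\lambda_0$, and put
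\[
\osc_\varrho g(v)=\sup_{|s-v|<\varrho}|g(s)-g(v)|,\qquad W(\varrho)=\max_{i}\E\bigl[(\osc_\varrho g(\ip{w_1}{x_i}))^2\bigr].
\]
If $\gamma\le1/C$, $\wi\ge C$, and $W(C/\sqrt\wi)\le1/C$, then \eqref{eq:conv} holds.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Write $\Theta=(\theta_1,\dots,\theta_\wi,c)$, $r=(r_1,\dots,r_m)$, $Z=\max_i\|z_i\|$, and $\varrho=C/\sqrt\wi$. For an array $s=(s_{k,i})$ let $A[s]$ be the linear map $\Theta\mapsto(c+\sum_ka_ks_{k,i}\ip{\theta_k}{z_i})_{i\le m}$. In the operator norm,
\begin{equation}\label{eq:frob}
\|A[s]-A[s']\|^2\le Z^2\sum_{k,i}\|a_k\|^2|s_{k,i}-s'_{k,i}|^2 .
\end{equation}
Let $\bar b_{k,i}(n)$ be the mean of $g$ between $u_{k,i}(n)$ and $u_{k,i}(n+1)$, understood as $b_{k,i}(n)$ if these points coincide. With $A_n=A[b(n)]$ and $\bar A_n=A[\bar b(n)]$ we have
\[
\Theta(n+1)=\Theta(n)-hA_n^{\top}r(n)\qquad\text{and}\qquad r(n+1)=(I-h\bar A_nA_n^{\top})\,r(n).
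\]

The matrix $A_0A_0^\top$ is the sum of a deterministic positive semidefinite matrix, which comes from $c$, and of a random matrix with mean $G\otimes I_D$ whose entries have variance $O(1/\wi)$. Moreover, $\E\|r(0)\|^2=O(1)$ and $\E\sum_k\|a_k\|^4=O(1/\wi)$. The implied constants depend only on the data and on $\mathfrak l$. By the inequalities of Markov and Chebyshev there is $B\ge1$, depending only on the data, $\mathfrak l$, and $\varepsilon$, such that with probability at least $1-\varepsilon$
\begin{gather*}
\|r(0)\|\le B,\qquad\|A_0\|\le B,\qquad\lambda_{\min}(A_0A_0^\top)\ge\lambda-B/\sqrt\wi,\\
\sum_k\|a_k\|^4\le\frac{B^2}{\wi},\qquad\sum_{k,i}\|a_k\|^2\bigl(\osc_\varrho g(u_{k,i}(0))\bigr)^2\le\frac{4Dm}{\varepsilon C}.
\end{gather*}
We work on this event. Put $\kappa=\min\{1,\lambda_0/(12B)\}$, and let $\mathcal B$ be the closed ball of radius $R_0=4B^2/\lambda_0$ around $\Theta(0)$. Given two points of $\mathcal B$, there are at most $2Z^2R_0^2\wi/C^2$ neurons with $Z\|\theta_k-\theta_k(0)\|\ge\varrho$ at one of them. By the Cauchy--Schwarz inequality these neurons contribute at most $2BZR_0/C$ to $\sum_k\|a_k\|^2$. Choose $C$ so large that
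\[
Z^2\Bigl(\frac{4Dm}{\varepsilon C}+\frac{8m\mathfrak l^2BZR_0}{C}\Bigr)\le\kappa^2,\qquad\frac B{\sqrt C}\le\frac{\lambda_0}4,\qquad\frac{2B^2}C\le1 .
\]
Then \eqref{eq:frob} gives $\|A_n-A_0\|\le\kappa$ if $\Theta(n)\in\mathcal B$, and $\|\bar A_n-A_0\|\le\kappa$ if also $\Theta(n+1)\in\mathcal B$. In addition, $\|I-hA_0A_0^\top\|\le1-3h\lambda/4$.

Suppose that $\Theta(t)\in\mathcal B$ and $\|r(t)\|\le(1-h\lambda/2)^t\|r(0)\|$ for all $t\le n$. Then
\[
\|\Theta(n+1)-\Theta(0)\|\le2hB^2\sum_{t\ge0}(1-h\lambda/2)^t\le R_0 .
\]
Hence $\|\bar A_nA_n^\top-A_0A_0^\top\|\le3B\kappa\le\lambda/4$, and so $\|r(n+1)\|\le(1-h\lambda/2)\|r(n)\|$. Since $h\lambda/2=\gamma\lambda/m\in(0,1)$, induction proves \eqref{eq:conv}.
\end{proof}

\subsection{Sharp conditions on the set of kinks}\label{sec:sharp}

\begin{definition}[Convergence property]
An activation pair has the \emph{convergence property} if for all training data with $\lambda>0$ and all $\varepsilon\in(0,1)$ there is $C\geq1$ such that \eqref{eq:conv} holds whenever $\wi\ge C$ and $\gamma\le1/C$.
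\end{definition}

\begin{theorem}\label{thm:null}
Every activation pair $(\sigma,g)$ for which $g$ is continuous almost everywhere has the convergence property. For a closed set $S\subseteq\R$ the following are equivalent.
\begin{enumerate}[(i)]
\item The set $S$ has Lebesgue measure zero.
\item Every activation pair $(\sigma,g)$ for which $g$ is locally constant on $\R\setminus S$ has the convergence property.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
If $g$ is continuous almost everywhere, then $W(\varrho)\to0$ as $\varrho\to0$, by dominated convergence. Proposition~\ref{prop:positive} thus gives the first assertion, and with it the implication from (i) to (ii).

Now let $|S|>0$. Removing from $S$ an open neighborhood of $\mathbb Q$ of small measure leaves a closed nowhere dense set $A\subseteq S$ with $|A|>0$. The function $\ind_A$ vanishes on $\R\setminus S$, and the data \eqref{eq:two} have $\lambda>0$ by Lemma~\ref{lem:two}. Fix any width and any $\omega\in\Omega_A$. On both sides of each $u_{k,i}(0)$ there are open intervals in $\R\setminus A$ arbitrarily close to it. Items (ii) and (iii) of Lemma~\ref{lem:two} therefore give $\inf_n\risk_n(\omega)\ge25$ for all sufficiently small $\gamma$. By Fatou's lemma, $\liminf_{\gamma\to0}\P(\inf_n\risk_n\ge25)\ge0.84$ for every width. Hence $(\sigma_A,\ind_A)$ does not have the convergence property.
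\end{proof}

\begin{theorem}\label{thm:L}
\leavevmode
\begin{enumerate}[(i)]
\item Fix training data, $\mathfrak l,\lambda_0\in(0,\infty)$, and $\varepsilon\in(0,1)$. There is $C\ge1$ with the following property. Let $L\in\N$, and let $(\sigma,g)$ be an activation pair with $\sup|g|\le\mathfrak l$, $|\sigma(0)|\le\mathfrak l$, and $\lambda\ge\lambda_0$ such that $g$ is locally constant outside a set of $L$ points. Then \eqref{eq:conv} holds for all $\wi\ge CL^2$ and all $\gamma\le1/C$.
\item Let $\eta\in(0,\frac12]$ and let $L\geq100$ be an integer. There is a piecewise affine activation $\sigma$ with at most $L$ kinks, with slopes in $\{0,1\}$, and with $\sup_v|\sigma(v)-\max\{v,0\}|\le\eta$, for which the data \eqref{eq:two} have $\lambda\ge1$ and the minimal risk is almost surely zero at every width, but
\[
\P\bigl(\inf\nolimits_{n\in\N_0}\risk_n\ge25\bigr)\ge\tfrac34\qquad\text{for all }\wi\le10^{-4}L^2\text{ and all }\gamma<\tfrac{\eta}{300L}.
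\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:L}]
In (i) the function $\osc_\varrho g$ is bounded by $2\mathfrak l$ and vanishes outside a set of measure $2L\varrho$. The variables $\ip{w_1}{x_i}$ have bounded densities. Hence $W(\varrho)\le C'L\varrho$, where $C'$ depends only on the data and on $\mathfrak l$. Item (i) now follows from Proposition~\ref{prop:positive}.

For (ii) let $M$ be the integer with $L/2\le M\le(L+1)/2$, put $s_l=\ln(M/l)$ for $l=1,\dots,M$, and let
\[
A=[0,\infty)\setminus\bigcup_{l=1}^{M-1}\bigl(s_l,s_l+\tfrac\eta M\bigr),\qquad(\sigma,g)=(\sigma_A,\ind_A).
\]
Then $\sigma$ has at most $2M-1\le L$ kinks and differs from the ReLU by at most $\eta$. Lemma~\ref{lem:two} gives $\lambda\ge4(\frac12-\eta/\sqrt{4\pi})\ge1$. The range of $\sigma$ is $[0,\infty)$ and $z_1,z_2$ are linearly independent. So one neuron with $a_k\ne0$, together with the output bias, can fit both labels.

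All components of $\R\setminus A$ are longer than $300\gamma$. A point $v\in A\cap(s_{l+1},s_l]$ lies between two of them whose distance is at most
\[
s_l-s_{l+1}\le\frac1l\le\frac2{l+1}\le\frac{2e^v}M .
\]
Almost surely one of the two numbers $u_{k,1}(0)=w_k$ and $u_{k,2}(0)=-w_k$ is negative. On $\Omega_A\cap\{\max_k|w_k|\le\ln M\}$, Lemma~\ref{lem:two}(ii) therefore gives almost surely
\[
\sum_{k,i}|a_k|\Delta_{k,i}\le X,\qquad\text{where}\qquad X=\frac2M\sum_{k=1}^\wi|a_k|e^{|w_k|}.
\]
Since $\E e^{tw_k}=e^{t^2}$ and $\E|a_k|\le\sqrt{2/\wi}$, for $\wi\le10^{-4}L^2$ we have
\[
\P(X>10)\le\frac{4e\sqrt{2\wi}}{10M}\le0.032\qquad\text{and}\qquad
\P\bigl(\max\nolimits_k|w_k|>\ln M\bigr)\le\frac{2e^4\wi}{M^2}\le0.044 .
\]
By Lemma~\ref{lem:two}(iii) we obtain $\inf_n\risk_n\ge25$ with probability at least $0.84-0.076>\frac34$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Al} G.~Allaire. Homogenization and two-scale convergence. \emph{SIAM J. Math. Anal.} 23 (1992), 1482--1518.
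\bibitem{Bo} \'E.~Borel. Sur les z\'eros des fonctions enti\`eres. \emph{Acta Math.} 20 (1897), 357--396.
\bibitem{BF} E.~Boursier and N.~Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791.
\bibitem{DD} A.~Daniilidis and D.~Drusvyatskiy. Pathological subgradient dynamics. \emph{SIAM J. Optim.} 30 (2020). arXiv:1910.13604.
\bibitem{DLLWZ} S.~S.~Du, J.~D.~Lee, H.~Li, L.~Wang, and X.~Zhai. Gradient descent finds global minima of deep neural networks. \emph{ICML} (2019). arXiv:1811.03804.
\bibitem{DZPS} S.~S.~Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR} (2019).
\bibitem{He} K.~He, X.~Zhang, S.~Ren, and J.~Sun. Delving deep into rectifiers: surpassing human-level performance on ImageNet classification. \emph{ICCV} (2015).
\bibitem{HS} D.~Holzm\"uller and I.~Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. \emph{J. Mach. Learn. Res.} 23 (2022). arXiv:2002.04861.
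\bibitem{JGH} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS} (2018).
\bibitem{JK} A.~Jentzen and T.~Kr\"oger. Convergence rates for gradient descent in the training of overparameterized artificial neural networks with piecewise affine activation. arXiv preprint (2021), version dated May 18, 2026.
\bibitem{JLM} Y.~Jung, C.-K.~Lai, and Y.~Mooroogen. Fifty years of the Erd\H os similarity conjecture. arXiv:2412.11062.
\bibitem{Ko} M.~N.~Kolountzakis. Infinite patterns that can be avoided by measure. \emph{Bull. London Math. Soc.} 29 (1997), 415--424.
\bibitem{KT} L.~Kong and M.~Tao. Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. \emph{NeurIPS} (2020).
\bibitem{MOSW} A.~Munteanu, S.~Omlor, Z.~Song, and D.~P.~Woodruff. Bounding the width of neural networks via coupled initialization -- a worst case analysis. \emph{ICML} (2022). arXiv:2206.12802.
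\bibitem{OAI} OpenAI. The dyadic case of the Erd\H os similarity conjecture. Preprint (2026), \texttt{github.com/openai/math}.
\bibitem{OS} S.~Oymak and M.~Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
\bibitem{PSG} A.~Panigrahi, A.~Shetty, and N.~Goyal. Effect of activation functions on the training of overparametrized neural nets. arXiv:1908.05660.
\bibitem{RZ} R.~R\'ios-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699.
\bibitem{SV} J.~Serrin and D.~E.~Varberg. A general chain rule for derivatives and the change of variables formula for the Lebesgue integral. \emph{Amer. Math. Monthly} 76 (1969), 514--520.
\bibitem{YY} C.-C.~Yang and H.-X.~Yi. \emph{Uniqueness Theory of Meromorphic Functions}. Kluwer, Dordrecht, 2003.
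\end{thebibliography}

\end{document}
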